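\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[vmargin=1in,hmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\A{\mathcal{A}}
\def\x{\bar{x}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ReLU}{ReLU}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Characterizing the Attribution Methods that Distribute Monomials by Weighted Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley value divides a monomial equally among its variables, and Integrated Gradients (IG) divides it in proportion to their exponents. We ask which other functions of the exponents can serve as weights, if a non-decreasing model is never to receive a negative attribution. We give an exact answer for every number of features. The weights $k^p$ are allowed precisely when $0\le p\le 1$, and for each $n\geq2$ some weights are allowed for $n$ features but not for $n+1$. The answer yields a classification of all methods that satisfy the usual attribution axioms and Hart--Mas-Colell consistency. For three or more features, adding symmetry and antisymmetry in input and baseline leaves exactly two methods, IG and the Shapley value.
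\end{abstract}

\section{Introduction}

An attribution method explains a prediction by dividing the change in a model's output among the input features. Since there is no ground truth to compare with, such methods are often chosen by the axioms they satisfy. The two best known outcomes of this approach are the Shapley value and Integrated Gradients.

Lundstrom and Razaviyayn \cite{LR23a} compare the two on the monomial $x_1^{100}x_2$. The Shapley value divides it in the ratio $1:1$, and IG in the ratio $100:1$. They find the second division more equitable, and one of their four characterizations of IG starts from it. But one could also use the square roots of the exponents, giving $10:1$, or their squares, or weights that level off. Each such prescription extends linearly to polynomials and satisfies completeness and dummy. It may, however, assign a negative attribution to a polynomial that increases in every variable, which violates non-decreasing positivity (NDP).

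We determine which prescriptions avoid this, and show that they arise from an axiom that does not mention monomials. The results are as follows.

\begin{enumerate}
\item Dividing monomials in proportion to weights $\phi_i(m_i)$ of the exponents is compatible with NDP if and only if an explicit fractional linear transform of each $\phi_i$ is a Bernstein sequence (Theorem~\ref{thm:main}).
\item A weight common to $n$ features is allowed if and only if it is an unbounded Bernstein sequence or a positive multiple of $(1-\E Y^k)/(n-1+\E Y^k)$, where $Y$ is a random variable in $[0,1)$ (Corollary~\ref{cor:common}). Methods of the second kind come from a random walk that never moves the same feature twice in a row.
\item A method satisfies linearity, dummy, completeness, NDP, affine scale invariance and consistency only if it processes blocks of features in a fixed order and uses allowed weights on each block of size at least three. We give the exact converse (Theorem~\ref{thm:consistency}).
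\item If $n\ge3$ and attributions also change sign when input and baseline are exchanged, exactly $2^n$ methods remain. Each treats some features as IG does and the rest as the Shapley value does (Theorem~\ref{thm:reversal}).
\end{enumerate}

\noindent We also determine which common weights give a method that extends to every ReLU network by softplus approximation (Theorem~\ref{thm:softplus}). Among the allowed power weights, IG is the only one that does not.

\section{Related Works}

IG \cite{STY17} is the Aumann--Shapley method \cite{AS74} applied to machine learning models, and the baseline Shapley value corresponds to Shapley--Shubik cost sharing \cite{FM99,SN20}. Friedman and Moulin \cite{FM99} represent additive cost-sharing methods as integrals of partial derivatives, and \cite{LHR22} carries this over to attribution by means of NDP. Our Lemma~\ref{lem:rep} is a version of their representation.

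Describing a method by its action on monomials is the viewpoint of \cite{LR23a,LR23b}, and \cite{Den23} similarly describes fourteen methods by how they allocate Taylor terms. These works do not determine which allocations are compatible with NDP. The proportional allocations familiar from game theory have weights $\phi_i(k)=c_i$, giving weighted Shapley values \cite{KS87}, or $\phi_i(k)=c_ik$, giving weighted Aumann--Shapley prices \cite{MPS04}. Hsiao and Raghavan \cite{HR93} weight the activity levels of a multichoice game, but they divide unanimity games rather than monomials. A different interpolation between the Shapley value and IG, by walks on finer and finer grids, appears in \cite{SS11,BM26}.

Consistency was introduced by Hart and Mas-Colell \cite{HM89}, who used it to characterize the Shapley value and its weighted versions. The closest work to our Theorem~\ref{thm:consistency} is that of McLean, Pazgal and Sharkey \cite{MPS04}, who adapt consistency to cost functions and use it in a characterization of weighted Aumann--Shapley prices. Our classification contains both families, inside an infinite-dimensional class. On monomials, consistency becomes Luce's choice axiom \cite{Luc59}. The passage from that axiom to weights is Luce's argument, and the ordered blocks are analogous to the weight systems of \cite{KS87}.

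Several of our tools come from probability. Bernstein sequences and exponentials of subordinators are central to the regenerative compositions of Gnedin and Pitman \cite{GP05}, and ratios of L\'evy exponents are studied as Fourier multipliers in \cite{BB07}. The computation for our random walk is a form of the generating function for Smirnov words, which are words without equal adjacent letters \cite[Chapter III]{FS09}. To our knowledge, the criterion of Theorem~\ref{thm:main} and the classifications drawn from it are new.

\section{Preliminaries}

\subsection{Baseline Attribution Notations}

We use the framework of \cite{LR23a}, with the domain rescaled to $[0,1]^n$. Let $N=\{1,\dots,n\}$ with $n\ge2$. The class $\F^1$ consists of the functions that are real analytic on a neighborhood of $[0,1]^n$. A method $A\in\A^1$ assigns a vector $A(\x,x',F)\in\R^n$ to each input $\x$, baseline $x'$ and model $F\in\F^1$. The class $\F^2$ consists of finite feed-forward networks built from everywhere analytic layers and ReLU units.

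We write $[x',\x]$ for the box spanned by $x'$ and $\x$, $\odot$ for the entrywise product, $e_i$ for the unit vectors, and $\zero,\one$ for the constant vectors. For $m\in\N_0^n$, let $[x]^m=\prod_i x_i^{m_i}$, with $0^0=1$. For $S\subseteq N$, the vector $m_S$ agrees with $m$ on $S$ and is zero elsewhere.

\begin{definition}[Shares]
A method $A$ has \emph{shares} $w:\N_0^n\to\R^n$, where $w(\zero)=\zero$, if for all $\x,x',m,i$,
\[
A_i(\x,x',[x-x']^m)=w_i(m)\,[\x-x']^m .
\]
\end{definition}

\subsection{Axiomatic Approach}

The following axioms are all used in \cite{LR23a}.
\begin{enumerate}
\item \textit{Linearity}: $A(\x,x',F)$ is linear in $F$.
\item \textit{Dummy}: $\partial_iF\equiv0$ implies $A_i(\x,x',F)=0$.
\item \textit{Completeness}: $\sum_iA_i(\x,x',F)=F(\x)-F(x')$.
\item \textit{Non-Decreasing Positivity (NDP)}: $A(\x,x',F)\ge0$ whenever $F$ is non-decreasing along every monotone path from $x'$ to $\x$. For $F\in\F^1$, this hypothesis says that $(\x_i-x_i')\partial_iF\ge0$ on $[x',\x]$ for all $i$.
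\item \textit{Affine Scale Invariance (ASI)}: $A(\x,x',F)=A(T\x,Tx',F\circ T^{-1})$ for each invertible affine change $T$ of one coordinate, provided both sides are defined.
\item \textit{Symmetry-Preserving}: $A_i(\x,x',F)=A_j(\x,x',F)$ whenever $F$, $\x$ and $x'$ are all unchanged by swapping coordinates $i$ and $j$.
\end{enumerate}
We call axioms 1--5 the \emph{basic axioms}.

\subsection{Averaged-Gradient Methods}

\begin{definition}[Averaged-Gradient Method]
Let $\mu_1,\dots,\mu_n$ be probability measures on $[0,1]^n$ such that the numbers
\begin{equation}\label{eq:moments}
w_i(m)=\int\partial_i[u]^m\,\mu_i(du)
\end{equation}
satisfy $\sum_iw_i(m)=1$ for all $m\ne\zero$. The associated \emph{averaged-gradient method} is
\begin{equation}\label{eq:avg}
A_i(\x,x',F)=(\x_i-x_i')\int\partial_iF\big(x'+u\odot(\x-x')\big)\,\mu_i(du).
\end{equation}
\end{definition}

For IG, each $\mu_i$ is uniform on the diagonal. For the Shapley value, $\mu_i$ lives on the edges of the cube parallel to $e_i$. In general $w_i$ determines all moments of $\mu_i$, and hence $\mu_i$ itself.

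\begin{lemma}\label{lem:rep}
(a) An averaged-gradient method satisfies the basic axioms and has shares \eqref{eq:moments}.

\noindent(b) Let $A\in\A^1$ satisfy linearity and NDP, and suppose that $A_i(\x,x',x_j-x_j')=\delta_{ij}(\x_i-x_i')$ always holds. Then
\begin{equation}\label{eq:bound}
|A_i(\x,x',F)|\le|\x_i-x_i'|\max_{[x',\x]}|\partial_iF|,
\end{equation}
and $A$ is determined by its values on polynomials. Moreover, $A_i(\one,\zero,F)=\int\partial_iF\,d\mu_i$ for some probability measures $\mu_i$.
\end{lemma}

\noindent The proof is in Appendix~\ref{app:lemmas}. Because of \eqref{eq:bound}, we will not need the Taylor continuity axiom of \cite{LR23a}.

\subsection{Bernstein Sequences}

\begin{definition}[Bernstein Sequence]
A sequence $\psi:\N_0\to[0,\infty)$ is \emph{Bernstein} if
\begin{equation}\label{eq:bern}
\psi(k)=\beta k+\int_{[0,1)}(1-y^k)\,\nu(dy)
\end{equation}
for some $\beta\ge0$ and some positive measure $\nu$ with $\int(1-y)\,\nu(dy)<\infty$.
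\end{definition}

By Hausdorff's moment theorem, this holds if and only if $\psi(0)=0$ and $(-1)^{r-1}\Delta^r\psi\ge0$ for all $r\ge1$, where $\Delta\psi(k)=\psi(k+1)-\psi(k)$ \cite[Chapter 4, \S6]{BCR84}. Bernstein sequences are therefore non-decreasing and concave, and the class is closed under pointwise limits. Examples are $\log(1+k)$ and $k^p$ for $0<p\le1$.

In \eqref{eq:bern}, $\psi(k)/k\to\beta$, and $\psi(k)-\beta k$ increases to the total mass of $\nu$. So a nonzero bounded Bernstein sequence has the form
\begin{equation}\label{eq:boundedbern}
\psi(k)=(\sup\psi)\,(1-\E Y^k)
\end{equation}
for a random variable $Y\in[0,1)$. The next standard fact is also proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:mobius}
If $\psi$ is Bernstein and $\delta\ge0$, then $\psi/(1+\delta\psi)$ is Bernstein.
\end{lemma}

\section{Characterizing Weighted Distributions of Monomials with NDP}

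\subsection{Admissible Weights}\label{sec:admissible}

A \emph{weight} is a sequence $\phi$ with $\phi(0)=0$ and $0<\phi(k)<\infty$ for $k\ge1$. Given weights $\phi_1,\dots,\phi_n$, consider the shares
\begin{equation}\label{eq:rule}
w_i(m)=\frac{\phi_i(m_i)}{\phi_1(m_1)+\dots+\phi_n(m_n)},\qquad m\ne\zero.
\end{equation}
NDP constrains these shares on all non-decreasing polynomials in $n$ variables. It turns out that the constraint on feature $i$ involves the other features through a single number, the supremum of their total weight. Define
\begin{equation}\label{eq:psi}
M_i=\sup_k\phi_i(k),\qquad \lambda_i=\sum_{j\ne i}M_j,\qquad \psi_i=\frac{\phi_i}{1+\phi_i/\lambda_i}.
\end{equation}
Here $M_i$ and $\lambda_i$ may be infinite, and $\psi_i=\phi_i$ when $\lambda_i=\infty$.

\begin{theorem}[Weighted Distribution of Monomials on $\A^1$]\label{thm:main}
For weights $\phi_1,\dots,\phi_n$, the following are equivalent:
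\begin{enumerate}[label=\roman*.]
\item Some $A\in\A^1$ satisfying linearity and NDP has shares \eqref{eq:rule}.
\item Each $\psi_i$ is a Bernstein sequence.
\end{enumerate}
In this case $A$ is unique and is an averaged-gradient method.
\end{theorem}

\noindent We call such weights \emph{admissible} and denote the method by $A^\phi$. The proof is in Appendix~\ref{app:main}.

The construction behind the theorem is the following. Suppose the weights are bounded, and scale them so that $\sum_iM_i=1$. Let $Y_i$ be the random variable attached to $\psi_i$ by \eqref{eq:boundedbern}. Start at the input, and choose feature $i$ with probability $M_i$. Multiply its distance from the baseline by a fresh copy of $Y_i$, and credit it with the resulting drop in $F$. Then choose a \emph{different} feature $j$, with probability $M_j/\lambda_i$, and continue in the same way. The expected total credits are $A^\phi$. We call this the \emph{non-repeating walk}.

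If repetitions were allowed, the walk would produce only Bernstein weights. Forbidding them produces all the remaining bounded admissible weights, and the unbounded ones are limits of these.

Admissible weights need not be concave. For two features, $\phi_1(k)=2^k-1$ and $\phi_2(k)=\min(k,1)$ give $\psi_1(k)=1-2^{-k}$ and $\psi_2=\phi_2$. The resulting method moves $x_1$ halfway, then moves $x_2$, and then finishes moving $x_1$.

\subsection{A Common Weight for All Features}

Let $W_n$ be the set of weights $\phi$ for which the $n$-tuple $(\phi,\dots,\phi)$ is admissible.

\begin{corollary}\label{cor:common}
(a) A weight $\phi$ lies in $W_n$ if and only if it is an unbounded Bernstein sequence, or
\begin{equation}\label{eq:common}
\phi(k)=c\,\frac{1-\E Y^k}{n-1+\E Y^k}
\end{equation}
for some $c>0$ and some random variable $Y\in[0,1)$.

\noindent(b) We have $W_2\supsetneq W_3\supsetneq\cdots$, and $\bigcap_nW_n$ is the set of nonzero Bernstein sequences. For each $q\in(0,1)$, the weight $(1-q^k)/(n-1+q^k)$ lies in $W_n\setminus W_{n+1}$.

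\noindent(c) For $p\in\R$, the weight equal to $k^p$ for $k\ge1$ lies in $W_n$ if and only if $0\le p\le1$.
\end{corollary}

\noindent The proof is in Appendix~\ref{app:common}. Thus square roots of the exponents may always be used, and squares never. The weight $\tanh k$ may be used with two features but not with three.

When $\phi$ is Bernstein, with data $(\beta,\nu)$ in \eqref{eq:bern}, the method has a continuous-time description. Let $X_j(s)=e^{-S_j(s)}$, where the $S_j$ are independent subordinators with drift $\beta$, with L\'evy measure the image of $\nu|_{(0,1)}$ under $-\log$, and sent to $+\infty$ at rate $\nu(\{0\})$. Then $\E X_j(s)^k=e^{-s\phi(k)}$, and for Borel $g\ge0$ the measures of $A^\phi$ satisfy
\begin{equation}\label{eq:subord}
\int g\,d\mu_i=\int_0^\infty\E\Big[\beta X_i(s)\,g(X(s))+\int\nu(dy)\int_{yX_i(s)}^{X_i(s)}g(v,X_{-i}(s))\,dv\Big]ds .
\end{equation}
Indeed, for $g=\partial_i[u]^m$ with $m_i\ge1$, the right side is $\int_0^\infty\phi(m_i)e^{-s\sum_j\phi(m_j)}ds=w_i(m)$, so both sides have the same moments. When $\beta=0$, the inner integral of $\partial_iF$ is a difference of two values of $F$, and the method uses no gradients.

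\section{Characterizing Weighted Methods with Consistency}

So far the form \eqref{eq:rule} has been assumed. We now derive it. Fix $(\x,x',F)$ and a group of features $S$. The \emph{reduced model} is the total attribution to the group, viewed as a function of the group's own inputs:
\[
F_S(x)=\sum_{j\in S}A_j\big((x_S,\x_{-S}),x',F\big).
\]
Here $(x_S,\x_{-S})$ agrees with $x$ on $S$ and with $\x$ elsewhere. The axiom of Hart and Mas-Colell \cite{HM89} takes the following form.
\begin{enumerate}[start=7]
\item \textit{Consistency}: For all $(\x,x',F)$ and $S$, we have $F_S\in\F^1$, and $A_i(\x,x',F_S)=A_i(\x,x',F)$ for every $i\in S$.
\end{enumerate}
Suppose, for example, that we report the attribution to a region of an image, and then use the same method to explain that number in terms of the region's pixels. Consistency asks that each pixel receive the score it had originally.

Let $B_1,\dots,B_r$ be an ordered partition of $N$, with an averaged-gradient method on each block. (A single feature has one such method, with $\mu$ uniform.) Their \emph{sequential composition} moves the blocks from baseline to input one after another. Formally, for $i\in B_l$, the measure $\mu_i$ is that of the method on $B_l$, with the coordinates of earlier blocks set to $1$ and those of later blocks set to $0$. This is an averaged-gradient method. It gives each monomial entirely to the last block meeting $\supp m$, and divides it by the shares of that block.

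\begin{theorem}[Consistency Characterization on $\A^1$]\label{thm:consistency}
For $A\in\A^1$, the following are equivalent:
\begin{enumerate}[label=\roman*.]
\item $A$ satisfies the basic axioms and consistency.
\item $A$ is a sequential composition of averaged-gradient methods, and on each block $B$ with $|B|\ge3$ the method is $A^\phi$ for some admissible weights $(\phi_i)_{i\in B}$.
\end{enumerate}
\end{theorem}

\noindent Consistency places no restriction on an averaged-gradient method of two features, so the exception for small blocks cannot be removed. Symmetry eliminates the blocks.

\begin{corollary}\label{cor:symmetric}
Let $n\ge3$. A method $A\in\A^1$ satisfies the basic axioms, consistency and symmetry-preserving if and only if $A=A^\phi$ for some $\phi\in W_n$.
\end{corollary}

\noindent Both results are proved in Appendix~\ref{app:consistency}.

\section{Characterizing IG and the Shapley Value with Reversal}

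The non-repeating walk treats the input and the baseline differently. When the two are on an equal footing, as in a comparison of two applicants, it is natural to require the following.
\begin{enumerate}[start=8]
\item \textit{Reversal}: $A(x',\x,F)=-A(\x,x',F)$.
\end{enumerate}

For $C\subseteq N$ and $u\in[0,1]^n$, let $V_j=u_j$ for $j\in C$, and let the other $V_j$ be independent Bernoulli variables with means $u_j$. Define the \emph{hybrid method} $H^C$ by
\[
H_i^C(\x,x',F)=\int_0^1\partial_i\widetilde F(t\one)\,dt,\qquad \widetilde F(u)=\E\,F\big(x'+V\odot(\x-x')\big).
\]
Then $H^N$ is IG, and $H^\emptyset$ is the Shapley value by Owen's formula \cite{Owe72}. The other hybrids resemble values of games with both atomic and non-atomic players \cite{Har73}.

\begin{theorem}[Reversal Characterization on $\A^1$]\label{thm:reversal}
For $n\ge3$ and $A\in\A^1$, the following are equivalent:
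\begin{enumerate}[label=\roman*.]
\item $A$ satisfies the basic axioms, consistency and reversal.
\item $A=H^C$ for some $C\subseteq N$.
\end{enumerate}
Among these $2^n$ methods, exactly two are symmetry-preserving: IG and the Shapley value.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:reversal}. None of the axioms refers to features being continuous or binary, yet together they force each feature to be treated as one or the other.

\section{Extending Weighted Methods to ReLU Networks}

For a network $F\in\F^2$, let $F_\alpha\in\F^1$ be obtained by replacing every ReLU with the softplus $s_\alpha(z)=\alpha^{-1}\log(1+e^{\alpha z})$. By \cite[Corollary 1]{LR23a}, the IG attributions of $F_\alpha$ converge to those of $F$ if the straight path spends almost no time in an exceptional set that depends on the network. Most weighted methods need no such hypothesis.

\begin{theorem}[Softplus Extension to $\F^2$]\label{thm:softplus}
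Let $\phi\in W_n$ and $\beta=\lim_k\phi(k)/k$. The following are equivalent:
\begin{enumerate}[label=\roman*.]
\item For all $\x,x'$ and all $F\in\F^2$, the limit $\lim_{\alpha\to\infty}A^\phi(\x,x',F_\alpha)$ exists and is the same for all networks computing the same function.
\item Either $\beta=0$, or $\phi(k)-\beta k$ is unbounded.
\end{enumerate}
In this case the limit is given by \eqref{eq:avg}, read as zero when $\x_i=x_i'$, and it satisfies the basic axioms on all of $\F^2$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:softplus}. The extension fails exactly when the weight is within a bounded distance of a positive multiple of IG's weight. It succeeds for $k^p$ with $0\le p<1$, and for $k+\epsilon\log(1+k)$ with any $\epsilon>0$.

\section{Conclusion}

Table~\ref{tab:summary} collects the characterizations for $n\ge3$.

\begin{table}[h!]
\centering
\begin{tabular}{|l|l|l|}
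\hline
Added to the basic axioms & Resulting methods & Result\\
\hline\hline
Shares of the form \eqref{eq:rule} & $A^\phi$ with every $\psi_i$ Bernstein & Theorem~\ref{thm:main}\\ \hline
Consistency & Ordered blocks, $A^\phi$ if $|B|\ge3$ & Theorem~\ref{thm:consistency}\\ \hline
Consistency, symmetry & $A^\phi$ with $\phi\in W_n$ & Corollary~\ref{cor:symmetric}\\ \hline
Consistency, reversal & The $2^n$ hybrids $H^C$ & Theorem~\ref{thm:reversal}\\ \hline
Consistency, symmetry, reversal & IG and the Shapley value & Theorem~\ref{thm:reversal}\\ \hline
\end{tabular}
\caption{Each row describes exactly the methods in $\A^1$ with the listed properties.}
\label{tab:summary}
\end{table}

Equal division and division by exponents belong to a large family of consistent rules, and NDP determines the extent of that family. Its other symmetric members come with a trade-off. Many of them favor higher exponents, as IG does, while being defined on every ReLU network, as the Shapley value is. With three or more features, all of them give up reversal. Whether that is acceptable depends on whether the baseline has a special role in the application. We have not studied their empirical behavior.

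\appendix
\section*{Appendix}

Throughout, we use the fact that polynomials are dense in $C^1([0,1]^n)$ and in $C^2([0,1]^n)$.

\section{Proofs of Lemmas~\ref{lem:rep} and~\ref{lem:mobius}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
(a) Linearity, dummy and NDP can be read off from \eqref{eq:avg}, and ASI follows from the chain rule. Substituting $F=[x-x']^m$ gives the shares. Since the shares sum to one, completeness holds for polynomials, and hence on $\F^1$ by density.

(b) Let $L_j=\max_{[x',\x]}|\partial_jF|$. Both of the functions
\[
\sum_jL_j\operatorname{sgn}(\x_j-x_j')\,(x_j-x_j')\ \pm\ F(x)
\]
are non-decreasing from $x'$ to $\x$. Their $i$-th attributions are $L_i|\x_i-x_i'|\pm A_i(\x,x',F)$, so NDP gives \eqref{eq:bound}. By density, $A$ is determined by its values on polynomials.

Every polynomial is $\partial_iP$ for some polynomial $P$. By \eqref{eq:bound}, the functional $\partial_iP\mapsto A_i(\one,\zero,P)$ is well defined and has norm at most one for the supremum norm. It sends the constant $1$ to $1$. By the Riesz representation theorem, it is integration against a probability measure. Density extends the formula to $\F^1$.
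\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mobius}]
We may assume $\delta>0$ and $\psi\neq0$. First let $\psi=c(1-h)$ be bounded, with $h(k)=\E Y^k$. Then
\[
\frac1{1+\delta\psi(k)}=\sum_{r\ge0}\frac{(\delta c)^r}{(1+\delta c)^{r+1}}\,h(k)^r=\E Z^k,
\]
where $Z\in[0,1]$ is the product of a geometric number of independent copies of $Y$. So $\psi/(1+\delta\psi)=(1-\E Z^k)/\delta$ is Bernstein. A general $\psi$ is a pointwise limit of bounded Bernstein sequences: in \eqref{eq:bern}, restrict $\nu$ to $[0,1-\eta]$, replace $\beta k$ by $\beta(1-(1-\eta)^k)/\eta$, and let $\eta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The shares \eqref{eq:rule} satisfy $w_i(e_j)=\delta_{ij}$, so Lemma~\ref{lem:rep}(b) applies to any $A$ as in i. This gives uniqueness.

\medskip
(i. $\Rightarrow$ ii.) Let $\mu_j$ be the measures of Lemma~\ref{lem:rep}(b). Fix $i$ and some $m\ne\zero$ with $m_i=0$. Put $\lambda=\sum_{j\ne i}\phi_j(m_j)>0$, and define the positive measure
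\[
\rho(du)=\sum_{j\ne i}\big(\partial_j[u]^m\big)\,\mu_j(du).
\]
For each $k\ge0$,
\[
\int u_i^k\,\rho(du)=\sum_{j\ne i}w_j(m+ke_i)=\frac{\lambda}{\lambda+\phi_i(k)}.
\]
The case $k=0$ shows that $\rho$ has mass one. Hence
\[
\frac{\phi_i(k)}{1+\phi_i(k)/\lambda}=\lambda\int(1-u_i^k)\,\rho(du)
\]
is a Bernstein sequence. Now vary $m$ so that $\lambda\to\lambda_i$. The pointwise limit is $\psi_i$, which is therefore Bernstein.

\medskip
(ii. $\Rightarrow$ i.) By Lemma~\ref{lem:rep}(a), it suffices to find probability measures for which \eqref{eq:moments} equals \eqref{eq:rule}.

\medskip
\underline{Case 1}: All the weights are bounded. Multiplying them by a common constant changes neither \eqref{eq:rule} nor ii., so assume $\sum_iM_i=1$. Then $\lambda_i=1-M_i$ and $\sup\psi_i=M_i\lambda_i$. By \eqref{eq:boundedbern}, $\psi_i=M_i\lambda_i(1-h_i)$, where $h_i(k)=\E Y_i^k$ and $Y_i\in[0,1)$. Solving \eqref{eq:psi} for $\phi_i$ gives
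\begin{equation}\label{eq:solve}
\phi_i(k)=\frac{M_i\lambda_i\,(1-h_i(k))}{\lambda_i+M_ih_i(k)}.
\end{equation}

Let $(I_t)_{t\ge1}$ be the Markov chain on $N$ with
\[
\mathbb P(I_1=i)=M_i,\qquad \mathbb P(I_{t+1}=i\mid I_t=j)=M_i/\lambda_j\quad(i\ne j).
\]
Let $U^0=\one$, and obtain $U^t$ from $U^{t-1}$ by multiplying coordinate $I_t$ by a fresh independent copy of $Y_{I_t}$. The chain visits each feature infinitely often and $\E Y_i<1$, so $U^t\to\zero$ almost surely. Define $\mu_i$ by
\begin{equation}\label{eq:walk}
\int g\,d\mu_i=\E\sum_{t:\,I_t=i}\int_{U_i^t}^{U_i^{t-1}}g(v,U_{-i}^{t-1})\,dv .
\end{equation}
The intervals of integration have total length one, so $\mu_i$ is a probability measure.

Fix $m\ne\zero$. The numbers \eqref{eq:moments} are
\[
w_i(m)=\E\sum_{t:\,I_t=i}\big([U^{t-1}]^m-[U^t]^m\big),
\]
and they sum to one by telescoping. Put $z_i=h_i(m_i)$ and
\[
a_i=\sum_{t\ge1}\E\big[\mathbf 1_{\{I_t=i\}}[U^{t-1}]^m\big].
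\]
These sums are finite. To see this, choose $l$ with $m_l>0$, so that $z_l<1$. In any two consecutive steps the chain visits $l$ with conditional probability at least $M_l$. Thus $\E[U^t]^m\le(1-M_l(1-z_l))^{\lfloor t/2\rfloor}$.

Since each multiplier is fresh, $w_i(m)=a_i(1-z_i)$. Separating the term $t=1$ in $a_i$, and conditioning the other terms on the previous feature, gives
\[
a_i=M_i+\sum_{j\ne i}a_jz_j\frac{M_i}{\lambda_j}.
\]
Divide by $M_i$ and add $a_iz_i/\lambda_i$ to both sides:
\[
a_i\Big(\frac1{M_i}+\frac{z_i}{\lambda_i}\Big)=1+\sum_{j\in N}\frac{a_jz_j}{\lambda_j}=:c.
\]
The number $c$ does not depend on $i$. By \eqref{eq:solve},
\[
w_i(m)=c\,\frac{M_i\lambda_i(1-z_i)}{\lambda_i+M_iz_i}=c\,\phi_i(m_i).
\]
As the shares sum to one, this is \eqref{eq:rule}.

\medskip
\underline{Case 2}: The weights are arbitrary. For $\epsilon>0$, let $\phi_i^\epsilon=\phi_i/(1+\epsilon\phi_i)$, and let $\lambda_i^\epsilon,\psi_i^\epsilon$ be the corresponding quantities in \eqref{eq:psi}. These weights are bounded, and $\lambda_i^\epsilon\le\lambda_i$. For $k\ge1$,
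\[
\frac1{\psi_i^\epsilon(k)}=\frac1{\psi_i(k)}+\delta_i,\qquad \delta_i=\epsilon+\frac1{\lambda_i^\epsilon}-\frac1{\lambda_i}>0.
\]
By Lemma~\ref{lem:mobius}, each $\psi_i^\epsilon$ is Bernstein. Case 1 gives probability measures $\mu_i^\epsilon$ realizing the shares of $\phi^\epsilon$. Along some sequence $\epsilon\to0$, these converge weakly on the compact cube to probability measures $\mu_i$. Since $\phi_i^\epsilon\to\phi_i$ pointwise, the limits realize \eqref{eq:rule}.
\end{proof}

\section{Proof of Corollary~\ref{cor:common}}\label{app:common}

\begin{proof}
(a) If $\phi$ is unbounded, then $\psi_i=\phi$, and Theorem~\ref{thm:main} applies directly. If $\phi\in W_n$ is bounded, then \eqref{eq:solve} with $M_i=1/n$ gives \eqref{eq:common}. Conversely, \eqref{eq:common} has supremum $c/(n-1)$. So $\lambda_i=c$, and $\psi_i(k)=c(1-\E Y^k)/n$ is Bernstein.

(b) Let $M=\sup\phi$. Then $\phi\in W_n$ exactly when $\phi/(1+\delta_n\phi)$ is Bernstein, where $\delta_n=1/((n-1)M)$. The $\delta_n$ are non-increasing and tend to zero. Lemma~\ref{lem:mobius} shows that $W_{n+1}\subseteq W_n$, and that nonzero Bernstein sequences lie in every $W_n$. Letting $n\to\infty$ shows that every member of $\bigcap_nW_n$ is Bernstein.

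The weight $(1-q^k)/(n-1+q^k)$ lies in $W_n$ by (a). For $n+1$ features it has $\lambda_i=n/(n-1)$, and
\[
\psi_i(k)=\frac{n}{n^2-1}\,(1-h(k)),\qquad h(k)=\frac{n^2q^k}{n^2-1+q^k}.
\]
If $\psi_i$ were Bernstein, then \eqref{eq:boundedbern} would give $h(k)=\E Y^k$, and so $h(2)\ge h(1)^2$. This inequality is equivalent to
\[
0\ge n^2(n^2-1+q^2)-(n^2-1+q)^2=(n^2-1)(1-q)^2,
\]
which is false.

(c) For $p=0$, take $Y=0$ in \eqref{eq:common}. For $0<p\le1$, the weight is Bernstein. For $p>1$, it is unbounded and not concave. For $p<0$, it is decreasing on $k\ge1$, whereas all the weights in (a) are non-decreasing.
\end{proof}

\section{Proofs of Theorem~\ref{thm:consistency} and Corollary~\ref{cor:symmetric}}\label{app:consistency}

We first express consistency in terms of shares.

\begin{lemma}\label{lem:luce}
An averaged-gradient method is consistent if and only if, for all $m$ and all $i\in S\subseteq N$,
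\begin{equation}\label{eq:luce}
w_i(m)=w_i(m_S)\sum_{j\in S}w_j(m).
\end{equation}
\end{lemma}

\begin{proof}
A function $F\in\F^1$ extends holomorphically to $\Omega^n$, for some convex open $\Omega\subset\mathbb C$ containing $[0,1]$. If $x\in\Omega^n$, then $x'+u\odot(x-x')\in\Omega^n$ for all $u\in[0,1]^n$. So \eqref{eq:avg} is holomorphic in the input, and $F_S\in\F^1$.

For $F=[x-x']^m$, the reduced model is
\[
F_S(x)=\Big(\sum_{j\in S}w_j(m)\Big)[\x-x']^{m-m_S}\,[x-x']^{m_S}.
\]
Thus consistency on monomials is exactly \eqref{eq:luce}. It extends to polynomials because $F\mapsto F_S$ is linear. If polynomials $P_r$ converge to $F$ in $C^2$, then \eqref{eq:avg} shows that $(P_r)_S\to F_S$ in $C^1$. So consistency extends to $\F^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
(ii. $\Rightarrow$ i.) The basic axioms hold by Lemma~\ref{lem:rep}(a). Identity \eqref{eq:luce} is clear for shares of the form \eqref{eq:rule}. For any averaged-gradient method, it also holds when $S$ is a singleton or the set of all features. So it holds within each block.

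For the composition, let $m\ne\zero$, and let $B$ be the last block meeting $\supp m$. If $S$ misses $B\cap\supp m$, both sides of \eqref{eq:luce} vanish. Otherwise $B$ is also the last block meeting $\supp m_S$. Then both sides vanish for $i\notin B$, and for $i\in B$ the identity is the one within $B$ for the set $S\cap B$.

\medskip
(i. $\Rightarrow$ ii.) \underline{Step 1}: $A$ is an averaged-gradient method. By dummy and completeness, Lemma~\ref{lem:rep}(b) applies. It gives measures $\mu_i$, and the numbers \eqref{eq:moments} equal $w_i(m)=A_i(\one,\zero,[x]^m)$. They sum to one for $m\neq\zero$. It suffices to show that $A$ has shares $w$, since $A$ then agrees with \eqref{eq:avg} on polynomials.

Fix $\x,x'$, and let $K=\{j:\x_j\ne x_j'\}$. If $\supp m\not\subseteq K$, then $[\x-x']^m=0$, and $A(\x,x',[x-x']^m)=\zero$ by \eqref{eq:bound}. If $\supp m\subseteq K$, then ASI and linearity give
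\[
A_i(\x,x',[x-x']^m)=w_i^K(m)\,[\x-x']^m,\qquad w_i^K(m):=A_i(\one_K,\zero,[x]^m).
\]
We must show that $w_i^K(m)=w_i(m)$. If $m_i=0$, both vanish by dummy. Otherwise take any $l\notin K$, and form the reduced model of $(\one_K,\zero,[x]^m)$ for $S=\{i,l\}$. Feature $l$ is a dummy. So $F_S(\one_K+te_l)$ equals $w_i^{K\cup\{l\}}(m)$ for $0<t\le1$, and equals $w_i^K(m)$ for $t=0$. Since $F_S\in\F^1$ is continuous, the two values agree. Adding features one at a time gives $w_i^K(m)=w_i^N(m)=w_i(m)$.

\medskip
\underline{Step 2}: The blocks. By Lemma~\ref{lem:luce}, \eqref{eq:luce} holds. Since $w_i(ke_i)=1$ for all $k\ge1$, the coordinate $u_i$ is uniformly distributed under $\mu_i$. Hence, for $j\ne i$ and $k,l\ge1$,
\[
w_i(ke_i+le_j)=k\int u_i^{k-1}u_j^l\,d\mu_i>0\quad\Longleftrightarrow\quad\mu_i(u_j>0)>0.
\]
The condition on the right does not involve $k$ or $l$. Write $i\succeq j$ if it holds or if $i=j$. Any two features are comparable, because shares sum to one.

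For distinct $i,j\in\supp m$, identity \eqref{eq:luce} gives
\begin{equation}\label{eq:pair}
w_i(m)=w_i(m_ie_i+m_je_j)\,\big(w_i(m)+w_j(m)\big).
\end{equation}
This has two consequences. First, $w_i(m)>0$ implies $i\succeq j$. Second, $i\succeq j$ and $w_j(m)>0$ imply $w_i(m)>0$.

Suppose $i\succeq j\succeq h$ are distinct, and let $m=e_i+e_j+e_h$. One of the three shares is positive, so the second consequence gives $w_i(m)>0$. The first then gives $i\succeq h$. Thus $\succeq$ is transitive. Let $B_1,\dots,B_r$ be its equivalence classes in increasing order.

By the two consequences, $w_i(m)>0$ exactly when $i\in B\cap\supp m$, where $B$ is the last block meeting $\supp m$. Taking $S=B$ in \eqref{eq:luce} gives $w_i(m)=w_i(m_B)$ for $i\in B$. For each block $B$, the marginals of $(\mu_i)_{i\in B}$ on $[0,1]^B$ define an averaged-gradient method. The sequential composition of these methods has the same shares as $A$, so it equals $A$.

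\medskip
\underline{Step 3}: The weights. Let $|B|\ge3$. For distinct $i,j\in B$ and $k,l\ge1$, define the positive number
\[
R_{ij}(k,l)=\frac{w_i(ke_i+le_j)}{w_j(ke_i+le_j)}.
\]
By \eqref{eq:pair}, $w_i(m)/w_j(m)=R_{ij}(m_i,m_j)$ whenever $i,j\in\supp m\subseteq B$. Applied to a monomial in three distinct features, this gives
\begin{equation}\label{eq:cocycle}
R_{ij}(k,l)\,R_{jh}(l,s)=R_{ih}(k,s).
\end{equation}
Fix $o\in B$, and set $\phi_j(l)=R_{jo}(l,1)$ for $j\in B\setminus\{o\}$. By \eqref{eq:cocycle}, $R_{ij}(k,l)=\phi_i(k)/\phi_j(l)$ when $i,j\ne o$. Using \eqref{eq:cocycle} again, for distinct $j,h\in B\setminus\{o\}$ and all $l,s\ge1$,
\[
R_{oj}(k,l)\,\phi_j(l)=R_{oh}(k,s)\,\phi_h(s).
\]
Since $|B|\ge3$, the common value depends only on $k$. Call it $\phi_o(k)$. Now $R_{ij}(k,l)=\phi_i(k)/\phi_j(l)$ for all distinct $i,j\in B$, so the shares on $B$ have the form \eqref{eq:rule}. By Theorem~\ref{thm:main}, the weights are admissible and the method on $B$ is $A^\phi$.
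\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:symmetric}]
Symmetry-preserving gives $w_i(ke_i+ke_j)=1/2$ for all $i\ne j$ and $k\ge1$. So there is only one block, and $\phi_i=\phi_j$. Conversely, if the weight is common, then swapping coordinates $i$ and $j$ carries $\mu_i$ to a measure with the same moments as $\mu_j$, and hence to $\mu_j$. Symmetry-preserving then follows from \eqref{eq:avg}.
\end{proof}

\section{Proof of Theorem~\ref{thm:reversal}}\label{app:reversal}

\begin{proof}
(ii. $\Rightarrow$ i.) The method $H^C$ is linear. It satisfies NDP, because $\widetilde F$ is non-decreasing when $F$ is non-decreasing from $x'$ to $\x$. Let $\phi_j(k)=k$ for $j\in C$, and $\phi_j(k)=\min(k,1)$ otherwise. For $F=[x-x']^m$ we have $\widetilde F(u)=[\x-x']^m\prod_ju_j^{\phi_j(m_j)}$, so $H^C$ has shares \eqref{eq:rule}. By Theorems~\ref{thm:main} and~\ref{thm:consistency}, $H^C=A^\phi$ satisfies the basic axioms and consistency. Exchanging $\x$ and $x'$ replaces $\widetilde F(u)$ by $\widetilde F(\one-u)$, which gives reversal.

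\medskip
(i. $\Rightarrow$ ii.) By Theorem~\ref{thm:consistency}, $A$ has the form \eqref{eq:avg}. Reversal for the pair $(\one,\zero)$ says that each $\mu_j$ is invariant under $u\mapsto\one-u$. In particular, $w_j(e_i+e_j)=\int u_i\,d\mu_j=1/2$ for $i\neq j$. So there is one block, $A=A^\phi$, and we may normalize $\phi_j(1)=1$ for all $j$.

Fix $i$, and choose two further features $j,l$. By \eqref{eq:moments} and \eqref{eq:rule}, for $r\ge0$,
\[
\int u_i^r\,d\mu_j=\frac1{1+\phi_i(r)},\qquad \int u_i^ru_l\,d\mu_j=\frac1{2+\phi_i(r)}.
\]
By invariance, $(1-2u_i)^k$ has integral zero for odd $k$, and $(1-2u_i)^k(2u_l-1)$ has integral zero for even $k$. Put
\[
g(t)=\frac2{2+t}-\frac1{1+t}=\frac{t}{(1+t)(2+t)}.
\]
Expanding the two integrands gives
\begin{equation}\label{eq:recursion}
\sum_{r=0}^k\binom kr\frac{(-2)^r}{1+\phi_i(r)}=0\quad(k\text{ odd}),\qquad
\sum_{r=0}^k\binom kr(-2)^rg(\phi_i(r))=0\quad(k\text{ even}).
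\end{equation}
For $k=2$ this reads $g(\phi_i(2))=g(1)=1/6$, so $\phi_i(2)\in\{1,2\}$. Recall that $\psi_i$ is non-decreasing and concave, and that $\phi_i(k)$ is a strictly increasing function of $\psi_i(k)$.

If $\phi_i(2)=1$, then $\psi_i(2)=\psi_i(1)$. This forces $\psi_i$ to be constant on $k\ge1$, so $\phi_i(k)=\min(k,1)$.

If $\phi_i(2)=2$, then $\phi_i(k)\ge2$ for all $k\ge2$. Both $1/(1+t)$ and $g(t)$ are strictly decreasing on $[2,\infty)$, since $g'(t)$ has the sign of $2-t^2$. So for each $k\ge3$, \eqref{eq:recursion} determines $\phi_i(k)$ from the earlier terms. The sequence $k\mapsto k$ satisfies \eqref{eq:recursion}, because IG satisfies i. Therefore $\phi_i(k)=k$.

It follows that $A=H^C$ with $C=\{i:\phi_i(2)=2\}$. The share $w_i(2e_i+e_j)$ shows whether $i\in C$, so the hybrids are distinct. By Corollary~\ref{cor:symmetric}, $H^C$ is symmetry-preserving exactly when $C=N$ or $C=\emptyset$.
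\end{proof}

\section{Proof of Theorem~\ref{thm:softplus}}\label{app:softplus}

\begin{proof}
Absorbing the map $u\mapsto x'+u\odot(\x-x')$ into the first layer, we may assume $(\x,x')=(\one,\zero)$. Then $A_i^\phi(\one,\zero,F_\alpha)=\int\partial_iF_\alpha\,d\mu_i$. We have $0\le s_\alpha-\ReLU\le(\log2)/\alpha$ and $0<s_\alpha'<1$. By induction over the layers, as in \cite{LR23a}, the softplus version $f_\alpha$ of each node $f$ converges to $f$ uniformly on the cube, and its gradient is bounded uniformly in $\alpha\ge1$.

\medskip
(ii. $\Rightarrow$ i.) Let $E_i$ be the Borel set of points where $\partial_iF$ does not exist or is not the limit of $\partial_iF_\alpha$. We first show that $E_i$ meets each line parallel to $e_i$ in a finite set.

Restrict the network to the part of such a line that lies in the cube. We claim that for each node $f$, this segment splits into finitely many intervals, inside each of which $f$ agrees with a function analytic on $\R$ and $f_\alpha'\to f'$ pointwise. This holds for the inputs, and analytic layers preserve it by the chain rule. For a ReLU applied to $f$, refine the intervals so that inside each one $f>0$, $f<0$ or $f\equiv0$. Finitely many cuts suffice, by analyticity. In these three cases $s_\alpha'(f_\alpha)f_\alpha'$ tends to $f'$, $0$ and $0$ respectively, the last because $f_\alpha'\to0$. This proves the claim.

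Next we show $\mu_i(E_i)=0$. If $\phi$ is bounded, this follows from \eqref{eq:walk}, in which $\mu_i$ is a mixture of length measures on segments parallel to $e_i$. If $\phi$ is unbounded, it is Bernstein and \eqref{eq:subord} applies. The term involving $\nu$ gives $E_i$ no mass, for the same reason. The other term is absent if $\beta=0$.

If $\beta>0$, then ii. says that $\nu$ has infinite mass, and so does its restriction to $(0,1)$. A L\'evy process with infinite L\'evy measure has an atomless law at each positive time \cite[Theorem 27.4]{Sat99}. So for $s>0$, $X_i(s)$ has no atoms in $(0,1]$. It is independent of $X_{-i}(s)$, and conditioning on the latter gives $\E[X_i(s)\mathbf 1_{E_i}(X(s))]=0$.

Thus $\mu_i(E_i)=0$ in every case. Dominated convergence gives
\[
\lim_{\alpha\to\infty}A_i^\phi(\one,\zero,F_\alpha)=\int\partial_iF\,d\mu_i,
\]
which depends only on the function $F$. Linearity, dummy, NDP and ASI follow from this formula. Completeness follows from $F_\alpha\to F$.

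\medskip
(i. $\Rightarrow$ ii.) Suppose ii. fails. Then $\phi$ is Bernstein, $\beta>0$, and $\nu$ has finite mass $\kappa$. With probability $e^{-2\kappa s}$, neither $X_1$ nor $X_2$ has jumped by time $s$, and then both equal $e^{-\beta s}$. By \eqref{eq:subord},
\[
\mu_1(u_1=u_2)\ge\int_0^\infty\beta e^{-(\beta+2\kappa)s}\,ds>0.
\]
Let $z=x_1-x_2$, and consider the network $F=\ReLU(\ReLU(z))-\ReLU(z)$, which computes the zero function. We have
\[
\partial_1F_\alpha=\frac{e^{\alpha z}}{2+e^{\alpha z}}-\frac{e^{\alpha z}}{1+e^{\alpha z}}\ \longrightarrow\ -\tfrac16\,\mathbf 1_{\{z=0\}}.
\]
So $A_1^\phi(\one,\zero,F_\alpha)\to-\mu_1(u_1=u_2)/6\ne0$. The network that computes zero without any ReLU units has limit $0$. Hence i. fails.
\end{proof}

\end{document}
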